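\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\begin{document}
\title{Concentration bounds for importance-sampled conditional value-at-risk:\\ The best possible exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional Value-at-Risk (CVaR) is determined by rare outcomes, and importance sampling is the usual way of observing more of them. A suitable proposal distribution makes the asymptotic variance of the CVaR estimate arbitrarily small, so variance calculations place no limit on the gain. We find this limit. If the loss has a positive density at the Value-at-Risk (VaR), then the best exponent for the probability of an error larger than $\epsilon$, over all proposals and all consistent estimators, is asymptotically linear in $\epsilon$, and we identify the constant. The standard weighted estimator loses a logarithm: its best exponent is asymptotic to $2\epsilon/((\mathrm{CVaR}-\mathrm{VaR})\ln(1/\epsilon))$, and its best error from $n$ samples is of order $(\ln n)/n$. An example shows that at extreme risk levels no estimator avoids this logarithm. Without the density assumption, we determine the best exponent up to constants.
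\end{abstract}

\section{Introduction}

A decision maker who fears rare, large losses learns little from the expected loss. Two common summaries of the tail are the VaR $v$, which is the $\alpha$-quantile of the loss, and the CVaR $c$, which is the mean of the worst $1-\alpha$ fraction of outcomes \cite{RU}. When the loss is simulated, few samples fall in that fraction. Importance sampling addresses this by drawing from another distribution, the \emph{proposal}, and attaching a likelihood ratio to each sample.

Under direct sampling, the probability of a small error $\epsilon$ in the CVaR decays like $\exp(-\Theta(n\epsilon^2))$. For bounded losses, see \cite{Brown,WG}. Kolla, Prashanth, Bhat and Jagannathan \cite{KPBJ} considered upper deviations for sub-Gaussian and sub-exponential losses, and two-sided bounds followed in \cite{PJK,PB}. Bartl and Eckstein \cite{BE} obtained optimal bounds under heavy tails, including a necessary second-order term that depends on the density near the VaR. Kolla et al.\ ask for concentration bounds under importance sampling. The results available in that setting include central limit theorems \cite{HS,SH}, moderate deviations \cite{Nyquist}, large deviations of the weighted empirical measure \cite{HN}, and variance reduction as $\alpha\to1$ \cite{DM}. Hult and Nyquist \cite{HN} suggest choosing the proposal with the largest error exponent, but we know of no result on how large this exponent can be for CVaR. The asymptotic variance does not answer the question, since its infimum over proposals is zero. The classical positive lower bound on the variance applies to self-normalized weights only (see \cite{Owen}).

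In this paper, we determine the largest exponent. The starting point is a decomposition of the error used in \cite{SH,KPBJ}. Its first part is a centred average of the excesses over $v$, and its second part is a remainder caused by not knowing $v$. The remainder produces terms of the form $\exp(-\mathrm{const}\cdot n\epsilon)$ in the bounds of \cite{KPBJ}. We show that importance sampling can remove the first part entirely, whereas no proposal and no consistent estimator can improve on the order $n\epsilon$, even if both are designed with full knowledge of the loss distribution. We find the optimal constant, and we show that the standard estimator falls short of this order by a logarithm. The light-tail assumptions of \cite{KPBJ} play no role here. The order of the exponent is set by the behaviour of the distribution near the VaR.

Section~\ref{sec:background} sets up the problem. The bounds are stated and discussed in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} lists some remaining questions.

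\section{Background}\label{sec:background}

We write $\mu u$ for the integral of a function $u$ against a measure $\mu$. Let $X$ be a r.v.\ on $(\Omega,\mathcal F,P)$ with cumulative distribution function (CDF) $F$. Fix $\alpha\in(0,1)$, and put $\tau=1-\alpha$ and $g_t=(X-t)^+$. The VaR and CVaR are
\[
v=\inf\{t:F(t)\ge\alpha\},\qquad c=c(P)=\min_{t\in\R}\phi(t)=\phi(v),\qquad\text{where } \phi(t)=t+\frac{Pg_t}{\tau}.
\]
We abbreviate
\[
g=g_v,\qquad I=\ind\{X>v\},\qquad m=Pg=\tau(c-v).
\]
The first of the following assumptions is in force throughout.

\smallskip
\noindent\textbf{(A1)} $X$ is unbounded above, $PX^+<\infty$, $F$ is continuous, and $v$ is the only solution of $F(t)=\alpha$.

\noindent\textbf{(A2)} $F$ has a derivative $f>0$ at $v$.
\smallskip

The function $\phi$ is convex and $\phi'=(F-\alpha)/\tau$. For $\epsilon>0$, let $t_-<v<t_+$ be the solutions of $\phi(t)=c+\epsilon$, and let
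\[
\Delta=\Delta(\epsilon)=t_+-t_- .
\]
Convexity gives $|\phi'(t_\pm)|\ge\epsilon/\Delta$. As $\epsilon\to0$ we have $\Delta\to0$, and hence $\epsilon/\Delta\to0$. Under (A2),
\begin{equation}\label{eq:eta}
\phi(v+y)-c\sim\frac{fy^2}{2\tau}\ \text{ as } y\to0,\qquad\text{so that}\qquad \Delta\sim2\eta,\quad\text{where }\eta=\sqrt{2\tau\epsilon/f}.
\end{equation}

A \emph{proposal} is any probability measure $Q$ on $\Omega$ with $P\ll Q$, and its \emph{weight} is $W=dP/dQ$. We draw $n$ independent points from $Q$ and observe the corresponding losses and weights $(X_i,W_i)$. An \emph{estimator} $T_n$ is any measurable function of these $n$ pairs. For a function $u$ of $X$, let $\hat Pu=\frac1n\sum_iW_iu(X_i)$. The \emph{standard estimator} is
\begin{equation}\label{eq:standard}
\hat c_n=\inf_{t\in\R}\Big\{t+\frac{\hat Pg_t}{\tau}\Big\}.
\end{equation}
When $\hat P1>\tau$, the infimum is attained at the weighted empirical VaR, as in \cite{SH}. For $Q=P$, it is the estimator of \cite{KPBJ}. Since $QW=1$, the weight can also serve as a control variate (cf.\ \cite{Hesterberg,OZ}). For real $b$ and $\beta$, let
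\begin{equation}\label{eq:cv}
\hat c_n^{\,b,\beta}=\inf_{t\in\R}\hat\phi^{b,\beta}(t),\qquad
\hat\phi^{b,\beta}(t)=t+\frac{\hat Pg_t+\big(b+\beta(t-v)\big)(\hat P1-1)}{\tau}.
\end{equation}
Here $b$, $\beta$ and $v$ act as fixed tuning constants, and $\hat c_n=\hat c_n^{\,0,0}$.

An \emph{instance} is a pair $(P',Q')$ of probability measures on $\Omega$ with $P'\ll Q'$ and $P'X^+<\infty$. A sequence $T=(T_n)$ is \emph{consistent} if, in every instance, $T_n\to c(P')$ in probability when the points are drawn from $Q'$ and weighted by $dP'/dQ'$. All the estimators \eqref{eq:cv} are consistent. Indeed, by the law of large numbers, the convex functions $\hat\phi^{b,\beta}$ converge pointwise to $t+P'g_t/\tau$, which tends to infinity as $|t|\to\infty$, and so their infima converge as well. Define the \emph{error exponent} and its best value by
\[
\cE(T,Q,\epsilon)=\liminf_{n\to\infty}-\frac1n\ln Q^n\big[|T_n-c|>\epsilon\big],\qquad
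\cE^*(\epsilon)=\sup_{Q}\ \sup_{T\text{ consistent}}\cE(T,Q,\epsilon).
\]
Both $Q$ and $T$ may be tailored to $P$, $\alpha$ and $\epsilon$. If the target were the mean of a positive loss, the analogous supremum would be infinite, since the zero-variance proposal returns the mean exactly.

Finally, for $\theta\in[0,1]$ let
\[
dQ_\theta=q_\theta\,dP,\qquad q_\theta=1-\theta+\theta g/m .
\]
This is a \emph{defensive mixture} \cite{Hesterberg} of $P$ and the zero-variance distribution $Q_1$ for the mean of $g$. The asymptotic variance of $\hat c_n$ is $\Var_Q(Wg)/\tau^2$ \cite{SH,Nyquist}, and under $Q_\theta$ it tends to zero as $\theta\to1$.

\section{Concentration bounds and their limits}\label{sec:results}

We present five results. The first two determine $\cE^*(\epsilon)$ up to constants, and the third gives the exact constant under (A2). The fourth concerns the standard estimator, and the fifth concerns extreme risk levels.

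\begin{proposition}[\textbf{\textit{Lower bound for every proposal and estimator}}]\label{prop:lower}
There are $C,\epsilon_0>0$, depending only on $F$ and $\alpha$, with the following property. For every $\epsilon\le\epsilon_0$ and every proposal $Q$, there is an instance $(P',Q')$ with the same weight $W$ and with $|dP'/dP-1|\le C\epsilon/\Delta\le1/2$, such that for every $n$ and every estimator $T_n$,
\[
\max\Big\{Q^n[T_n<c-\epsilon],\ Q'^{\,n}[T_n>c(P')+\epsilon]\Big\}\ \ge\ \frac14\exp\Big(-\frac{C^2n\epsilon^2}{\Delta^2}\Big).
\]
Moreover, $\cE^*(\epsilon)\le C^2\epsilon^2/\Delta^2$.
\end{proposition}
\begin{proof}See Section~\ref{sec:p1}.\end{proof}

The tails of $P'$ and $P$ agree within a factor of two, so the difficulty is not caused by unseen mass far in the tail. The next result matches the order of the exponent.

\begin{proposition}[\textbf{\textit{Concentration bound for a defensive mixture}}]\label{prop:upper}
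Let $Q=Q_{1/2}$. Then $\hat c_n^{\,m,0}\le c$ always, and for all $n$ and $\epsilon>0$,
\[
Q^n\big[\hat c_n^{\,m,0}<c-\epsilon\big]\le4\exp\Big(-\frac{n\tau^2\epsilon^2}{2\Delta^2}\Big).
\]
\end{proposition}
\begin{proof}See Section~\ref{sec:p2}.\end{proof}

Thus $\cE^*(\epsilon)\asymp\epsilon^2/\Delta(\epsilon)^2$ as $\epsilon\to0$, even for losses of infinite variance. For example, if $|F(t)-\alpha|\asymp|t-v|^p$ near $v$, then
\[
\cE^*(\epsilon)\asymp\epsilon^{2p/(p+1)}.
\]
The flatter the CDF is at the VaR, the less can be gained over the order $\epsilon^2$ of direct sampling. Like any zero-variance construction, the schemes in our upper bounds use the quantities being estimated. Their purpose is to show that the lower bounds cannot be improved.

\begin{proposition}[\textbf{\textit{The best exponent}}]\label{prop:exact}
Suppose that (A2) holds, and let
\[
V_*=\inf_{0<\theta<1}\ \inf_{a_0,a_1\in\R}\ P\Big[\frac{(I-a_0-a_1g)^2}{q_\theta}\Big].
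\]
Then $0<V_*<\infty$ and
\[
\lim_{\epsilon\to0}\frac{\cE^*(\epsilon)}{\epsilon}=\frac{\tau f}{V_*}.
\]
Furthermore, suppose that $\epsilon_j\to0$ and $\cE(T^{(j)},Q^{(j)},\epsilon_j)/\epsilon_j^2\to\infty$ for some proposals $Q^{(j)}$ and consistent $T^{(j)}$. Then a subsequence of $Q^{(j)}$ converges setwise to $Q_\theta$ for some $\theta\in[0,1]$.
\end{proposition}
\begin{proof}See Section~\ref{sec:p3}.\end{proof}

Defensive mixtures were introduced as a safeguard against large weights. The last statement says that for CVaR they are the only possible limits of proposals that improve on the order $\epsilon^2$.

Without the control variate, a linear exponent is out of reach. Let
\[
\cE_0(\epsilon)=\frac{2\epsilon}{(c-v)\ln(1/\epsilon)}.
\]

\begin{proposition}[\textbf{\textit{The best exponent of the standard estimator}}]\label{prop:standard}
Suppose that (A2) holds. For every $\gamma\in(0,1)$ there are $\kappa,\epsilon_0>0$, depending only on $F$, $\alpha$ and $\gamma$, such that the following hold for all $\epsilon\le\epsilon_0$ and $n\ge1/\epsilon_0$.
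\begin{enumerate}
\item[(i)] Every proposal $Q$ satisfies
\[
Q^n[\hat c_n<c-\epsilon]\ge\kappa\exp\big(-(1+\gamma)\,n\,\cE_0(\epsilon)\big).
\]
\item[(ii)] The proposal with $dQ/dP$ proportional to $g+\eta\,\ind\{|X-v|\le\eta\}+\tau\epsilon$ satisfies
\[
Q^n\big[|\hat c_n-c|>\epsilon\big]\le3\exp\big(-(1-\gamma)\,n\,\cE_0(\epsilon)\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{sec:p4}.\end{proof}

The proposal in (i) may depend on $n$. Hence the best error of the standard estimator is of order $(\ln n)/n$. With the best proposal, the sample size beyond which it is $\epsilon$-accurate with probability $1-\delta$ is
\[
(1+o(1))\,\frac{c-v}{2\epsilon}\,\ln\frac1\epsilon\,\ln\frac1\delta\qquad\text{as }\epsilon,\delta\to0 .
\]
The distribution and the risk level enter only through $c-v$. In particular, the density $f$ cancels.

By Proposition~\ref{prop:exact}, a better estimator removes the logarithm when $\alpha$ is fixed. Our last result shows that this is no longer possible when $\alpha$ is close to one, which is where importance sampling is most used.

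\begin{proposition}[\textbf{\textit{Extreme risk levels}}]\label{prop:extreme}
Let $X$ be standard exponential. As $\epsilon\to0$ and $\alpha\to1$, at arbitrary relative speeds,
\[
\cE^*(\epsilon)\sim\frac{\epsilon}{\min\big\{\frac12\ln\frac1\epsilon,\ \ln\frac1{1-\alpha}\big\}}.
\]
In the range $1-\alpha\le\sqrt\epsilon$, the standard estimator attains this exponent asymptotically.
\end{proposition}
\begin{proof}See Section~\ref{sec:p5}.\end{proof}

\section{Proofs}\label{sec:proofs}

Below, $\|\cdot\|$ is the supremum norm. In the lower bounds, all $o(\cdot)$ and $O(\cdot)$ terms are uniform in the proposal.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:p1}

We first prove a more general result. The idea is to multiply $P$ and $Q$ by the same function, which changes the CVaR and leaves the weight unchanged. For bounded $\psi$, let
\[
L(\psi)=\max_{t\in[t_-,t_+]}|P(\psi g_t)| .
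\]
The function $g_{t_-}-g_{t_+}-\Delta I$ is at most $\Delta$ in absolute value and vanishes unless $t_-<X<t_+$. Therefore
\begin{equation}\label{eq:L}
L(\psi)\ge|P(\psi g)|,\qquad
L(\psi)\ge\frac12\big|P\big(\psi(g_{t_-}-g_{t_+})\big)\big|\ge\frac\Delta2\Big(|P(\psi I)|-\|\psi\|\,P[t_-<X<t_+]\Big).
\end{equation}

\begin{lemma}\label{lem:perturb}
Let $Q$ be a proposal, let $\psi$ be bounded with $P\psi=Q\psi=0$, and put $L=L(\psi)$. Let $\lambda>0$ satisfy $\lambda\|\psi\|<1$. For one choice of sign, $dP'=(1\pm\lambda\psi)\,dP$ and $dQ'=(1\pm\lambda\psi)\,dQ$ define an instance with weight $W$ such that
\begin{equation}\label{eq:alt}
c(P')\le c+\epsilon-\frac{\lambda L}{\tau},\qquad
\KL(Q'\|Q)\le\frac{\lambda^2\,Q\psi^2}{2(1-\lambda\|\psi\|)}.
\end{equation}
If $\lambda L>2\tau\epsilon$, then $\cE(T,Q,\epsilon)\le\KL(Q'\|Q)$ for every consistent $T$. Consequently, if $L>2\tau\epsilon\|\psi\|$, then
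\begin{equation}\label{eq:key}
\cE(T,Q,\epsilon)\le\frac{2\tau^2\epsilon^2\,Q\psi^2}{L\,(L-2\tau\epsilon\|\psi\|)}.
\end{equation}
\end{lemma}

\begin{proof}
Both $P'$ and $Q'$ are probability measures, and $dP'/dQ'=W$. Take $t$ attaining $L$, and choose the sign so that $P'g_t=Pg_t-\lambda L$. Then $c(P')\le\phi(t)-\lambda L/\tau$, which gives the first bound in \eqref{eq:alt}. The second follows from the Taylor bound $h\ln h\le(h-1)+(h-1)^2/(2\min(h,1))$.

The next step is Bahadur's argument \cite{Bahadur}. If $\lambda L>2\tau\epsilon$, then $c(P')<c-\epsilon$, so the event $B_n=\{T_n<c-\epsilon\}$ satisfies $Q'^{\,n}[B_n]\to1$. The data processing inequality gives
\[
n\,\KL(Q'\|Q)\ge Q'^{\,n}[B_n]\,\ln\frac1{Q^n[B_n]}-\ln2 .
\]
Hence $\cE(T,Q,\epsilon)\le\KL(Q'\|Q)$. Letting $\lambda\downarrow2\tau\epsilon/L$ yields \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
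By (A1), the sets $\{X\le v\}$, $\{v<X\le v+1\}$ and $\{X>v+1\}$ have positive probability. Let $\mathcal S$ be the two-dimensional space of functions that are constant on each of them and have $P$-mean zero. If $\psi\in\mathcal S$ and $P(\psi I)=0$, then $\psi$ vanishes on the first set. If also $P(\psi g)=0$, then $\psi=0$, because $g$ has different conditional means on the other two sets. So there is $\kappa>0$, depending only on $F$ and $\alpha$, with
\[
\max\{|P(\psi g)|,|P(\psi I)|\}\ge\kappa\|\psi\|\qquad\text{for all }\psi\in\mathcal S .
\]
Put $C=16\tau/\kappa$. Choose $\epsilon_0$ so that $\Delta\le1$, $P[t_-<X<t_+]\le\kappa/2$ and $C\epsilon/\Delta\le1/2$ whenever $\epsilon\le\epsilon_0$.

Whatever the proposal, $Q\psi=0$ is a single linear condition, so it has a solution $\psi\in\mathcal S$ with $\|\psi\|=1$. By \eqref{eq:L}, $L(\psi)\ge\kappa\Delta/4$. Lemma~\ref{lem:perturb} with $\lambda=C\epsilon/\Delta$ now gives $c(P')\le c-3\epsilon$ and $\KL(Q'\|Q)\le\lambda^2$, as well as the bound on $\cE^*(\epsilon)$.

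The Bretagnolle--Huber inequality \cite{BH} states that $\mu[B]+\nu[B^c]\ge\frac12\exp(-\KL(\nu\|\mu))$ for any probability measures $\mu,\nu$ and any event $B$. Apply it to $\mu=Q^n$, $\nu=Q'^{\,n}$ and $B=\{T_n<c-\epsilon\}$, noting that $T_n>c(P')+\epsilon$ on $B^c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:p2}

\begin{proof}
Here $W=2m/(m+g)\le2$ and $\hat P(g+m)=2m$ for every sample. It follows that $\hat\phi^{m,0}(v)=c$, which proves the first claim. Writing $\hat S(x)=\hat P\,\ind\{X>x\}$, we obtain
\[
\tau\big(\hat\phi^{m,0}(t)-c\big)=\int_v^t\big(\tau-\hat S(x)\big)\,dx .
\]
Let $s=\tau\epsilon/\Delta$. Since $|\phi'(t_\pm)|\ge\epsilon/\Delta$, we have $1-F(t_+)\le\tau-s$ and $1-F(t_-)\ge\tau+s$. By Hoeffding's inequality for variables in $[0,2]$, with probability at least $1-4\exp(-ns^2/2)$,
\[
\hat S(t_+)\le\tau\le\hat S(t_-)\qquad\text{and}\qquad|\hat S(v)-\tau|\le s .
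\]
On this event the infimum is attained in $[t_-,t_+]$, because $\hat S$ is non-increasing. For $t$ in that interval, the integral is at least $(t-v)(\tau-\hat S(v))\ge-\Delta s=-\tau\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{sec:p3}

We begin with a concentration bound that will also be used for Propositions~\ref{prop:standard} and~\ref{prop:extreme}. With $\eta$ as in \eqref{eq:eta} and $b\ge0$, consider the proposal
\begin{equation}\label{eq:proposal}
dQ=\frac{G}{M}\,dP,\qquad G=g+b+H,\qquad H=\eta\,\ind\{|X-v|\le\eta\}+\tau\epsilon,\qquad M=PG .
\end{equation}
Let $J\ge4$ be an integer. By (A2), $PH\sim2f\eta^2+\tau\epsilon=5\tau\epsilon$. Together with \eqref{eq:eta}, this shows that for all small $\epsilon$,
\begin{equation}\label{eq:small}
PH\le6\tau\epsilon\qquad\text{and}\qquad\Big|\frac{\phi(v+y\eta)-c}{\epsilon}-y^2\Big|\le\frac1{2J^2}\quad\text{for }|y|\le1 .
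\end{equation}

\begin{lemma}\label{lem:upper}
Let $Q$ be given by \eqref{eq:proposal}, and assume \eqref{eq:small}. For $\beta\in\R$, put $V=\Var_Q(W(I-\beta))$, $K=\|W(I-\beta)\|$ and $R=\|WH\|$. Then, for all $n$,
\[
Q^n\big[|\hat c_n^{\,b,\beta}-c|>\epsilon\big]\le2\exp\Big(-\frac{n(1-3/J)^2\,\tau f\epsilon}{V+Kf\eta}\Big)+(4J+2)\exp\Big(-\frac{n\tau\epsilon}{50J^4R}\Big).
\]
\end{lemma}

\begin{proof}
Let $k_t=g_t-g+(t-v)I$. This function equals $|X-t|$ when $X$ lies between $t$ and $v$, and vanishes otherwise. Thus $0\le k_t\le H$ for $|t-v|\le\eta$. Since $WG=M$ is constant, $(\hat P-P)G=0$, and therefore
\[
\tau\big(\hat\phi^{b,\beta}(t)-\phi(t)\big)=-(t-v)\,(\hat P-P)(I-\beta)-(\hat P-P)(H-k_t).
\]
Set $z=(\hat P-P)(I-\beta)/(f\eta)$ and $\chi(y)=(\hat\phi^{b,\beta}(v+y\eta)-c)/\epsilon$. Since $f\eta^2=2\tau\epsilon$,
\begin{equation}\label{eq:chi}
\chi(y)=\frac{\phi(v+y\eta)-c}{\epsilon}-2zy-\frac{(\hat P-P)(H-k_{v+y\eta})}{\tau\epsilon}.
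\end{equation}

Recall Bernstein's inequality: if $n$ i.i.d.\ variables have variance $\sigma^2$ and lie within $B$ of their mean, then their average deviates from the mean by more than $x$ with probability at most $2\exp(-nx^2/(2\sigma^2+2Bx/3))$. Put $h=1/J$. Taking $B=2K$ and $x=(1-3h)f\eta$, we see that the first term of the claimed bound dominates $Q^n[|z|>1-3h]$. For $|t-v|\le\eta$, the variable $W(H-k_t)$ lies in $[0,R]$ and has variance at most $6R\tau\epsilon$. So the second term dominates the probability that the last summand of \eqref{eq:chi} exceeds $h^2/2$ in absolute value at some point of the grid $\{0,\pm h,\dots,\pm1\}$.

Outside these two events, $|z|\le1-3h$, and $|\chi(y)+z^2-(y-z)^2|\le h^2$ on the grid. It remains to deduce that $|\inf\chi|\le1$. Let $y_0$ be a grid point nearest to $z$. Then $y_0\pm2h$ are grid points, and
\[
-h^2\le\chi(y_0)+z^2\le\tfrac54h^2\le\chi(y_0\pm2h)+z^2\le\tfrac{29}4h^2 .
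\]
In particular $\inf\chi\le1$. As $\chi$ is convex, its infimum over $\R$ is attained in $[y_0-2h,y_0+2h]$, and on this interval $\chi\le-z^2+\frac{29}4h^2$. For $y$ in the interval, convexity then gives
\[
\chi(y)\ge2\chi(y_0)-\chi(2y_0-y)\ge-z^2-10h^2\ge-1+6h-19h^2\ge-1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\Lambda=\limsup_{\epsilon\to0}\cE^*(\epsilon)/\epsilon$. By Propositions~\ref{prop:lower} and~\ref{prop:upper} and by \eqref{eq:eta}, $0<\Lambda<\infty$. Taking $a_0=a_1=0$ shows that $V_*<\infty$.

\emph{Step 1: the exponent is attainable.} Let $V_1>V_*$, and choose $\theta,a_0,a_1$ for which the integral defining $V_*$ is less than $V_1$. Put $b=m(1-\theta)/\theta$ and $\beta=a_0-a_1b$. Then $q_\theta=(g+b)/(m+b)$, and
\[
\Var_{Q_\theta}\Big(\frac{I-\beta}{q_\theta}\Big)\le Q_\theta\Big[\Big(\frac{I-\beta}{q_\theta}-a_1(m+b)\Big)^2\Big]=P\Big[\frac{(I-a_0-a_1g)^2}{q_\theta}\Big]<V_1 .
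\]
Use the proposal \eqref{eq:proposal} with this $b$. As $\epsilon\to0$, the weight stays uniformly bounded and converges $P$-almost surely to $1/q_\theta$. Hence $V=P[W(I-\beta)^2]-(\tau-\beta)^2$ converges to the variance above, while $K=O(1)$ and $R=O(\sqrt\epsilon)$. Lemma~\ref{lem:upper} gives $\liminf\cE^*(\epsilon)/\epsilon\ge(1-3/J)^2\tau f/V_1$. Letting $J\to\infty$ and $V_1\downarrow V_*$, we conclude that $V_*>0$ and $\liminf\cE^*(\epsilon)/\epsilon\ge\tau f/V_*$.

\emph{Step 2: good proposals approach defensive mixtures.} Suppose that $\epsilon_j\to0$ and that $\cE_j=\cE(T^{(j)},Q^{(j)},\epsilon_j)$ satisfies $\cE_j/\epsilon_j^2\to\infty$. The function $\psi_0=(I-\tau)/\alpha$ has $P\psi_0=0$ and $P(\psi_0g)=m$. Pass to a subsequence along which $Q^{(j)}\psi_0$ converges, and call the limit $\theta$. Let $\mathcal N$ be the space of bounded measurable $\psi$ with $P\psi=P(\psi g)=0$.

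Given $\psi\in\mathcal N$, choose unit vectors $(x_j,y_j)$ with $y_j\ge0$ such that $\psi_j=x_j\psi_0+y_j\psi$ satisfies $Q^{(j)}\psi_j=0$. By \eqref{eq:L}, $L(\psi_j)\ge m|x_j|$. If $|x_j|$ stayed away from zero along a subsequence, \eqref{eq:key} would give $\cE_j=O(\epsilon_j^2)$ along it. Hence $x_j\to0$, so $\|\psi_j-\psi\|\to0$ and $Q^{(j)}\psi\to0$.

Every bounded measurable $u$ can be written as $u=Pu+(Q_1u-Pu)\psi_0+\psi$ with $\psi\in\mathcal N$. Therefore
\[
Q^{(j)}u\to P\big[u\,(1-\theta+\theta g/m)\big].
\]
The limit is non-negative for $u\ge0$, so $1-\theta+\theta g/m\ge0$ almost surely. Since $g$ is unbounded and vanishes with positive probability, $\theta\in[0,1]$. This proves the last claim of the proposition.

\emph{Step 3: the exponent cannot be exceeded.} Apply Step 2 to a sequence with $\cE_j/\epsilon_j\to\Lambda$. Let $\psi\in\mathcal N$ with $P(\psi I)\ne0$, and let $\psi_j$ be as above. By \eqref{eq:L} and \eqref{eq:eta}, $L(\psi_j)^2\ge(1-o(1))(2\tau\epsilon_j/f)\,(P(\psi I))^2$. Also $Q^{(j)}\psi_j^2\to Q_\theta\psi^2$. Passing to the limit in \eqref{eq:key}, we get
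\[
\big(P(\psi I)\big)^2\le\frac{\tau f}{\Lambda}\,Q_\theta\psi^2\qquad\text{for all }\psi\in\mathcal N .
\]
By the Hahn--Banach and Riesz theorems, there is $u\in L^2(Q_\theta)$ such that $Q_\theta u^2\le\tau f/\Lambda$ and $P[\psi(I-uq_\theta)]=0$ for all $\psi\in\mathcal N$. A linear functional on the bounded functions that vanishes on $\mathcal N$ is a combination of the two functionals defining $\mathcal N$. Hence $I-uq_\theta=a_0+a_1g$ $P$-almost surely, for some $a_0,a_1$. For $\gamma\in(0,1)$, the number $\theta'=(1-\gamma)\theta+\gamma/2$ lies in $(0,1)$, and $q_{\theta'}\ge(1-\gamma)q_\theta$. Thus
\[
V_*\le P\Big[\frac{u^2q_\theta^2}{q_{\theta'}}\Big]\le\frac{Q_\theta u^2}{1-\gamma}\le\frac{\tau f}{(1-\gamma)\Lambda}.
\]
Letting $\gamma\to0$ gives $\Lambda\le\tau f/V_*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:standard}}\label{sec:p4}

The logarithm comes from the integral
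\begin{equation}\label{eq:N}
N(y)=P\Big[\frac{I}{\max(g,y)}\Big]=\int_y^\infty\frac{F(v+x)-\alpha}{x^2}\,dx\sim f\ln\frac1y\qquad\text{as }y\to0 .
\end{equation}
In this subsection, $\ell=\ln(1/\eta)$. Since $\ell\sim\frac12\ln(1/\epsilon)$, we have $\cE_0(\epsilon)\sim\tau\epsilon/(m\ell)$.

To avoid underestimating the CVaR, the standard estimator has to be accurate at both thresholds $v-\eta$ and $v+\eta$. We show that no proposal is close to the zero-variance distributions for both. The following lemma turns this into a bound on the probability of error. It needs no moment assumption beyond the mean.

\begin{lemma}\label{lem:tail}
Let $Z\ge0$ satisfy $QZ=1$, let $\bar Z$ be its average over $n$ independent draws from $Q$, and put $d=Q[(Z-1)^2/\max(Z,1)]$. Let $r>0$ and $\gamma\in(0,1)$, and suppose that $r+1/n\le\gamma d/2$. Then
\[
Q^n[\bar Z<1-r]\ge13^{-1-1/\gamma}\exp\Big(-\frac{1+\gamma}{1-\gamma}\cdot\frac{n(r+1/n)^2}{2d}\Big).
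\]
\end{lemma}

\begin{proof}
Let $s=r+1/n$ and $\psi=(Z-1)/\max(Z,1)$. Then $|\psi|\le1$, $Q[\psi(Z-1)]=d$ and $Q\psi^2\le d$. So $h=1-(s/d)(\psi-Q\psi)$ satisfies
\[
|h-1|\le\gamma,\qquad Qh=1,\qquad Q(hZ)=1-s,\qquad Q[(h-1)^2]\le s^2/d .
\]
Feige's inequality \cite[Theorem~1]{Feige} states that a sum of independent non-negative r.v.s, each of mean at most one, is strictly less than its mean plus one with probability at least $1/13$. Hence the event $B=\{\bar Z<1-r\}$ has probability at least $1/13$ when the draws come from $h\,dQ$. By H\"older's inequality,
\[
\frac1{13}\le\big(Q^n[B]\big)^{\gamma/(1+\gamma)}\,\big(Qh^{1+\gamma}\big)^{n/(1+\gamma)} .
\]
Taylor's theorem and $h\ge1-\gamma$ give $Qh^{1+\gamma}\le1+\frac{\gamma(1+\gamma)}{2(1-\gamma)}\cdot\frac{s^2}{d}$. Substituting this bound and using $1+x\le e^x$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:standard}]
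\emph{Part (i).} Put $m_\pm=Pg_{v\pm\eta}$, $p_\pm=g_{v\pm\eta}/m_\pm$ and $Z_\pm=Wp_\pm$, so that $QZ_\pm=1$. Evaluating \eqref{eq:standard} at $t=v\pm\eta$ shows that, for either sign,
\[
\bar Z_\pm<1-r_\pm\ \Longrightarrow\ \hat c_n<c-\epsilon,\qquad\text{where }r_\pm=\frac{\tau(\phi(v\pm\eta)-c+\epsilon)}{m_\pm}\sim\frac{2\tau\epsilon}{m}.
\]
Let $d_\pm$ be the quantity $d$ of Lemma~\ref{lem:tail} for $Z_\pm$. For $a,a',w\ge0$, with $0/0=0$,
\[
\frac{(a-w)^2}{\max(a,w)}+\frac{(a'-w)^2}{\max(a',w)}\ge\frac{(a-a')^2}{2\max(a,a')}.
\]
Indeed, the left side increases as $w$ moves away from the interval between $a$ and $a'$, and inside that interval both denominators are at most $\max(a,a')$. Taking $a=Z_-$, $a'=Z_+$ and $w=1$, and integrating against $Q$, we find
\[
\max(d_-,d_+)\ge\frac D4,\qquad D=P\Big[\frac{(p_--p_+)^2}{\max(p_-,p_+)}\Big].
\]
The number $D$ does not depend on the proposal.

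To bound $D$, note that $m_\pm\to m$ and $0\le m_--m_+\le2\eta$. Uniformly on the set $U=\{\eta\ell<g\le1/\ell\}$,
\[
p_--p_+=\frac{\eta(m_-+m_+)-g\,(m_--m_+)}{m_-m_+}\sim\frac{2\eta}{m},\qquad\max(p_-,p_+)\sim\frac gm .
\]
By \eqref{eq:N}, $P[g^{-1}\ind_U]=N(\eta\ell)-N(1/\ell)+O(1)\sim f\ell$. Hence, for one of the two signs,
\[
d_\pm\ge(1-o(1))\frac{f\eta^2\ell}{m}=(1-o(1))\frac{2\tau\epsilon\ell}{m}.
\]
Write $d$ and $r$ for the values with this sign. If $n\ge1/\epsilon$, then $(r+1/n)/d=O(1/\ell)$. So Lemma~\ref{lem:tail} applies for small $\epsilon$, and
\[
\frac{n(r+1/n)^2}{2d}\le\frac{nr^2}{2d}+1\le(1+o(1))\,n\,\cE_0(\epsilon)+1 .
\]
Using the lemma with $\gamma/4$ in place of $\gamma$ proves (i) for $n\ge1/\epsilon$. If $1/\epsilon_0\le n<1/\epsilon$, apply this case with accuracy $1/n$. Since $n\,\cE_0(1/n)$ is bounded, $Q^n[\hat c_n<c-\epsilon]\ge Q^n[\hat c_n<c-1/n]$ is bounded below by a positive constant. Decreasing $\kappa$ completes the proof of (i).

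\emph{Part (ii).} The proposal is \eqref{eq:proposal} with $b=0$. Apply Lemma~\ref{lem:upper} with $\beta=0$. We have $M\to m$, and $G\ge\max(g,\eta)$ on $\{X>v\}$. Therefore
\[
R\le M,\qquad K\le M/\eta,\qquad V\le M\,N(\eta)\sim mf\ell .
\]
Fix $J$ with $(1-3/J)^2>1-\gamma$. For small $\epsilon$, the probability of error is at most
\[
2\exp\big(-(1-\gamma)\,n\,\cE_0(\epsilon)\big)+(4J+2)\exp\Big(-\frac{n\tau\epsilon}{100J^4m}\Big).
\]
If $n\,\cE_0(\epsilon)\le1$, the bound in (ii) exceeds one. Otherwise, since $\epsilon/\cE_0(\epsilon)\to\infty$, the second term is at most $\exp(-n\,\cE_0(\epsilon))$ once $\epsilon_0$ is small enough.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extreme}}\label{sec:p5}

\begin{proof}
Here $v=\ln(1/\tau)$, $m=f=\tau$ and $\eta=\sqrt{2\epsilon}$. For $y\ge-v$, we have $1-F(v+y)=\tau e^{-y}$ and $\phi(v+y)-c=y+e^{-y}-1$. Consequently \eqref{eq:eta}, \eqref{eq:small} and \eqref{eq:N} hold uniformly in $\tau\le1/2$. In this subsection, put
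\[
\rho=\max(\eta,\tau),\qquad\ell=\ln(1/\rho).
\]
Then $\ell\to\infty$ and $\rho\ell\to0$, and we must show that $\cE^*(\epsilon)\sim\epsilon/\ell$.

\emph{The exponent is attainable.} Use \eqref{eq:proposal} and Lemma~\ref{lem:upper} with $\beta=0$. Take $b=0$ if $\tau\le\eta$, which gives the standard estimator, and take $b=\tau/\ell$ otherwise. In both cases $M\sim\tau$, and $G\ge\max(g,\eta,\rho/\ell)$ on $\{X>v\}$. Hence
\[
R\le M,\qquad Kf\eta\le M\tau,\qquad V\le M\,N(\rho/\ell)\sim\tau^2\ell .
\]
The first exponent in the lemma is at least $((1-3/J)^2-o(1))\,\epsilon/\ell$, and the second is at least a constant times $\epsilon$. As $J$ is arbitrary, $\cE^*(\epsilon)\ge(1-o(1))\,\epsilon/\ell$.

\emph{The exponent cannot be exceeded.} Fix $\gamma\in(0,1)$, and let $Q$ be any proposal and $T$ any consistent estimator. Consider the part of the tail that $Q$ oversamples relative to $Q_1$:
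\[
A=\{g>\rho\ell,\ Wg<(1-\gamma)\tau\},\qquad a=Q[A].
\]
Then $P(g\ind_A)=Q(Wg\ind_A)\le(1-\gamma)\tau a$. Since $g>\tau\ell$ on $A$, it follows that $P[A]\le a/\ell$.

\emph{Case 1: $a\ge\eta^2\ell^2$.} Let
\[
\psi=(QI-\tau)(\ind_A-P[A])-(a-P[A])(I-\tau).
\]
Then $P\psi=Q\psi=0$, $\|\psi\|\le2$ and $Q\psi^2\le6a$. Since $P[(I-\tau)g]=\alpha\tau$,
\[
P(\psi g)\le(1-\gamma+1/\ell)\,\tau a-(1-1/\ell)\,\alpha\tau a=-(\gamma-o(1))\,\tau a .
\]
So $L(\psi)\ge(\gamma-o(1))\tau a$. As $\epsilon/a=O(\ell^{-2})$, inequality \eqref{eq:key} gives $\cE(T,Q,\epsilon)=O(\epsilon^2/a)=O(\epsilon/\ell^2)$.

\emph{Case 2: $a<\eta^2\ell^2$.} Let $u=g^{-1}\ind\{g>\rho\ell\}$. By \eqref{eq:N}, $Pu\sim\tau\ell$, which tends to zero. Outside $A$ we have $u^2\le Wu/((1-\gamma)\tau)$, so
\[
Qu^2\le\frac{Pu}{(1-\gamma)\tau}+\frac{a}{\rho^2\ell^2}\le(1+o(1))\frac{\ell}{1-\gamma}.
\]
Choose $x,y$ with $\max(|x|,|y|/2)=1$ such that $\psi=x(u-Pu)+y(I-\tau)$ satisfies $Q\psi=0$. Then
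\[
P\psi=0,\qquad\|\psi\|=O\Big(\frac1{\eta\ell}\Big),\qquad Q\psi^2\le\big(\sqrt{Qu^2}+3\big)^2\le(1+o(1))\frac{\ell}{1-\gamma}.
\]
We claim that $L(\psi)\ge(1-o(1))\,\tau\eta\ell$. Suppose first that $|y|=2$. Both $P(ug)$ and $\tau Pu$ lie in $[0,\tau]$, so $|P(\psi g)|\ge(2\alpha-1)\tau$. This suffices because $\eta\ell\to0$. Suppose next that $|x|=1$, and let $w=g_{t_-}-g_{t_+}\ge0$. From $\phi(t_-)=\phi(t_+)$ we get $Pw=\tau\Delta$. Also $w=\Delta$ wherever $u\ne0$, since eventually $t_+-v\le\rho\ell$. Therefore
\[
2L(\psi)\ge|P(\psi w)|\ge\alpha\Delta\,Pu-2\tau\Delta\sim2\tau\eta\ell ,
\]
which proves the claim. In particular $\tau\epsilon\|\psi\|/L(\psi)=O(\ell^{-2})$, and \eqref{eq:key} gives
\[
\cE(T,Q,\epsilon)\le(1+o(1))\frac{2\epsilon^2}{(1-\gamma)\,\eta^2\ell}=(1+o(1))\frac{\epsilon}{(1-\gamma)\,\ell}.
\]
This bound thus holds in both cases, uniformly in $Q$ and $T$. Letting $\gamma\to0$ finishes the proof.
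\end{proof}

\section{Conclusions}\label{sec:conclusions}

We determined how far importance sampling can improve concentration bounds for CVaR. When the density at the VaR is positive, it raises the exponent from order $\epsilon^2$ to order $\epsilon$ and no further. The standard estimator loses a factor of order $\ln(1/\epsilon)$, and for exponential losses at extreme levels so does every consistent estimator. In each of these cases we obtained the exact leading constant.

Our lower bounds concern independent draws from a single proposal, and estimators that see the losses and the weights. They do not cover stratified or sequentially adapted sampling. It would be interesting to know whether an adaptive scheme with no prior knowledge of the VaR can reach the exponents found here, and whether Proposition~\ref{prop:extreme} has a counterpart for other tails.

\end{document}
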